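# Conformal outliers in three-field preconditioners for magma/mantle dynamics in three dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the compaction pressure is added as an unknown in coupled magma/mantle dynamics, the velocity block in three dimensions sees only the trace-free strain rate. We ask whether the pressure Schur complement is still bounded above by the viscosity-weighted mass matrix when the shear viscosity is $\eta\propto e^{-\lambda\phi}$, with $\phi$ the porosity. We work with $P^2$–$P^1$ elements on a convex polyhedron with no-slip walls. If $\phi$ is $C^2$ and superharmonic, all generalized eigenvalues are at most 6, and this constant is sharp. For generic smooth $\phi$, on meshes that resolve the viscosity, each interior local minimum of $\phi$ produces exactly four eigenvalues that grow exponentially with $\lambda$. All others stay bounded above. The four are in the proportions $\lambda:1:1:\lambda^{-1}$ up to constants, and we find their exact asymptotics when $\lambda h\to0$. For Lipschitz $\phi$ on such meshes we determine the upper spectrum up to powers of $\lambda$. If $\eta$ is at most a fixed multiple of the bulk viscosity, the three-field block preconditioners with exact blocks inherit these outliers.

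## 1. Introduction

This paper concerns the upper end of the spectrum of preconditioned discretizations of McKenzie's equations [1], which describe a viscous solid matrix permeated by melt. Melt weakens the matrix. The usual law for the shear viscosity is $\eta=\eta_0e^{-\lambda\phi}$, so moderate variations of the porosity $\phi$ create large viscosity contrasts.

Rhebergen, Wells, Wathen and Katz [2] take the bulk viscosity out of the velocity block by introducing the compaction pressure as a third field. They prove mesh-independent eigenvalue bounds for constant coefficients. For variable coefficients they propose to weight the pressure mass matrices by $1/\eta$. Their velocity block has the energy density
$$\eta\big(|\mathbf Dv|^2-\tfrac13(\nabla\cdot v)^2\big).$$
In two dimensions this is at least $\frac16\eta(\nabla\cdot v)^2$. The Schur complement is therefore at most six times the weighted mass matrix, whatever the viscosity. In three dimensions the density vanishes on dilations and on three further fields with nonzero divergence. Does the upper bound survive?

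Let $\mu_1\ge\mu_2\ge\cdots$ be the eigenvalues of the Schur complement relative to the weighted mass matrix. Comparison with constant viscosity gives only $\mu_1\le\frac32\max\eta/\min\eta$. For Taylor–Hood elements on a convex polyhedron with no-slip walls we prove the following.

* If $\phi$ is $C^2$ and $\Delta\phi\le0$, the two-dimensional bound $\mu_1\le6$ holds at every contrast (Theorem 4.2).
* If $\phi$ is Lipschitz and the mesh resolves $\eta$, then $1+\mu_j$ equals $\exp(\lambda b_{\lceil j/4\rceil})$ up to powers of $\lambda$. Here $b_J$ is the depth of the $J$th deepest enclosed basin of low porosity (Theorem 4.4).
* If $\phi$ is smooth and generic and the mesh resolves $\eta$, there are exactly four unbounded eigenvalues for each interior local minimum of $\phi$. When $\lambda h\to0$ we obtain their asymptotics, including the constants (Theorem 4.10). The constants are explicit when the basin spills onto a wall, and are given by a variational problem when it spills over an interior saddle.

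The reason is that a stiff inclusion can deform conformally at no cost except in a small soft neck.

Earlier analyses of the weighted mass matrix, by Olshanskii and Reusken [3] and Grinevich and Olshanskii [4], concern forms that control the divergence pointwise. The upper bound is then immediate. The same is true of the settings of [5, 6], and of the parameter-robust three-field analysis of Biot's equations in [7]. The trace-free Korn inequality is due to Reshetnyak [8]; see also Dain [9], and López-García [10] for distance weights. Carrapatoso et al. [11] prove Korn inequalities for the full strain rate with a fixed exponential weight. We use one of their identities, together with the commutator method of Hörmander [12].

Theorem 4.10 is modelled on the Eyring–Kramers law for reversible diffusions [13, 14, 15], where each well contributes one small eigenvalue. The description of exponential rates by depths follows the persistence viewpoint of [16]. Outliers were counted by inclusions for scalar diffusion in [17]. To our knowledge, the large eigenvalues found here have not been described before. We do not study the lower end of the spectrum.

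Sections 2 and 3 give the equations and their discretization. Section 4 analyses the Schur complement, and Section 5 transfers the results to the block preconditioners. Section 6 works out an example, and Section 7 concludes.

## 2. Governing equations

Let $\Omega\subset\mathbb R^3$ be a bounded convex polyhedron. Write $\mathbf Dv$ for the symmetric gradient and $\mathbf Ev=\mathbf Dv-\frac13(\nabla\cdot v)I$. The three-field equations of [2] are
$$-\nabla\cdot(\eta\mathbf Eu)+\nabla p+\nabla p_c=\phi e_3,\qquad
-\nabla\cdot u+\nabla\cdot k\nabla p=\nabla\cdot ke_3,\qquad
\nabla\cdot u+\zeta^{-1}p_c=0 .$$
On $\partial\Omega$ we impose $u=0$ and zero melt flux. The permeability $k\ge0$ and the inverse bulk viscosity $\zeta^{-1}\ge0$ are bounded, and $\eta=\eta_0e^{-\lambda\phi}$ with $\lambda>0$.

The kernel $\mathbb K$ of $\mathbf E$ is the ten-dimensional space of conformal Killing fields. It is spanned by the rigid motions and the fields
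$$\kappa_{\alpha,\beta}(y)=\tfrac13(\alpha+\beta\cdot y)\,y-\tfrac16|y|^2\beta,\qquad \nabla\cdot\kappa_{\alpha,\beta}=\alpha+\beta\cdot y. \tag{2.1}$$
Thus the divergence maps $\mathbb K$ onto the four-dimensional space of affine functions. We write $\|\cdot\|_B$ for the norm of $L^2(B)$.

**Lemma 2.1.** *Let $B$ be a ball of radius $r$ and let $P_B$ be the $L^2(B)$-projection onto $\mathbb K$. There is an absolute constant $C$ such that, for $v\in H^1(B)^3$,*
$$r^{-1}\|v-P_Bv\|_B+\|\nabla(v-P_Bv)\|_B\le C\|\mathbf Ev\|_B .$$

*Proof.* See [8, 9] for the unit ball, and rescale. ∎

## 3. Discrete formulation

We use a shape-regular tetrahedral mesh with cells of diameter at most $h$. Let $X_h\subset H^1_0(\Omega)^3$ be the continuous $P^2$ space and $M_h$ the continuous $P^1$ space. Nodal interpolation into either is denoted by $I_h$. Integrals are evaluated exactly. We keep the constants in $M_h$; by interlacing, each zero-mean constraint shifts the eigenvalue indices below by at most one.

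Put $\|f\|_\eta^2=\int_\Omega\eta|f|^2$ and $a(v,v)=\|\mathbf Ev\|_\eta^2$. The discrete system has the matrix
$$\mathcal A=\begin{bmatrix}K_\eta&G^T&G^T\\G&-C_k&0\\G&0&-Q_\zeta\end{bmatrix}.$$
Here $K_\eta$, $G$, $C_k$ and $Q_\zeta$ represent $a$, $-\int q\,\nabla\cdot v$, $\int k\nabla p\cdot\nabla q$ and $\int\zeta^{-1}pq$. Let $Q_\eta$ represent $\int\eta^{-1}pq$.

Let $\mu_1\ge\mu_2\ge\cdots$ be the eigenvalues of $Q_\eta^{-1}GK_\eta^{-1}G^T$, continued by zeros. The nonzero ones are also the nonzero eigenvalues of $K_\eta^{-1}G^TQ_\eta^{-1}G$. We may therefore apply the min–max principle on $X_h$ to the quotient $g(v)/a(v,v)$, where
$$g(v)=\max_{q\in M_h}\frac{(q,\nabla\cdot v)^2}{\|q\|^2_{1/\eta}}\le\|\nabla\cdot v\|_\eta^2. \tag{3.1}$$

Set $\Lambda=\max(1,\lambda\operatorname{Lip}\phi)$. We say that the mesh *resolves* $\eta$ if $h\Lambda\le1$. In that case $\eta$ varies by a factor of at most $e$ on each cell. Fields in $H^1_0(\Omega)^3$ are extended by zero. We write $A\lesssim B$ for $A\le CB$, and specify the dependence of $C$ in each subsection.

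## 4. Large eigenvalues of the Schur complement

### 4.1. Superharmonic porosity

We begin with two inequalities that follow from integration by parts.

**Lemma 4.1.** *Let $\eta=e^{-U}$ with $U\in C^2(\overline\Omega)$. For $v\in H^1_0(\Omega)^3$,*
$$\|\nabla\cdot v\|_\eta^2\le6\,a(v,v)+3\int_\Omega\eta\,\Delta U\,|v|^2, \tag{4.1}$$
$$\|\nabla v\|_\eta^2+\big\||\nabla U|\,v\big\|_\eta^2\le C\big(a(v,v)+\|\nabla^2U\|_\infty\|v\|_\eta^2\big), \tag{4.2}$$
*where $C$ is an absolute constant.*

*Proof.* By density we may take $v$ smooth and compactly supported. In $L^2(\eta\,dx)$ the adjoint of $\partial_i$ is $\partial_i^*=-\partial_i+\partial_iU$, and $[\partial_j,\partial_i^*]=\partial_{ij}U$. Hence
$$(\partial_i^*f_1,\partial_j^*f_2)_\eta=(\partial_jf_1,\partial_if_2)_\eta+(\partial_{ij}U\,f_1,f_2)_\eta .$$
With $\mathcal H=\int\eta\,v^T\nabla^2U\,v$, this gives
$$\begin{aligned}
T_1&:=\textstyle\sum_{i,j}\|\partial_i^*v_j\|_\eta^2=\|\nabla v\|_\eta^2+\int\eta\,\Delta U|v|^2,\\
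T_2&:=\textstyle\sum_{i,j}(\partial_i^*v_j,\partial_j^*v_i)_\eta=\|\nabla\cdot v\|_\eta^2+\mathcal H,\\
T_3&:=\textstyle\|\sum_i\partial_i^*v_i\|_\eta^2=2\|\mathbf Dv\|_\eta^2-\|\nabla v\|_\eta^2+\mathcal H .
\end{aligned}$$
The third identity is the one used in [11]. Since $T_2\le T_1$ and $T_3\ge0$,
$$0\le T_1-T_2+T_3=2\|\mathbf Dv\|_\eta^2-\|\nabla\cdot v\|_\eta^2+\int\eta\,\Delta U|v|^2 .$$
Substituting $|\mathbf Dv|^2=|\mathbf Ev|^2+\frac13(\nabla\cdot v)^2$ proves (4.1).

It follows that $\|\mathbf Dv\|_\eta^2$ is bounded by the right side of (4.2). So is $\|\nabla v\|_\eta^2$, because $T_3\ge0$. Finally, $\partial_iU\,v_j=\partial_i^*v_j+\partial_iv_j$, and the formula for $T_1$ bounds the remaining term. ∎

**Theorem 4.2.** *If $\phi\in C^2(\overline\Omega)$ and $\Delta\phi\le0$, then $\mu_1\le6$ for every $\lambda$ and every mesh. The constant cannot be reduced, even for affine $\phi$.*

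*Proof.* The bound follows from (3.1) and (4.1). For sharpness take $\phi=x_1$ and
$$v=\psi(x)\,e^{\lambda x_1/2}\big(\cos\tfrac{\lambda x_2}2,\ \sin\tfrac{\lambda x_2}2,\ 0\big),\qquad 0\ne\psi\in C_c^\infty(\Omega).$$
Then
$$e^{-\lambda x_1/2}\mathbf Dv=\tfrac\lambda2\psi\cos\tfrac{\lambda x_2}2\,\operatorname{diag}(1,1,0)+O(1),$$
so $\|\nabla\cdot v\|_\eta^2/a(v,v)\to6$ as $\lambda\to\infty$. For fixed $\lambda$, the quotient $g(I_hv)/a(I_hv,I_hv)$ tends to $\|\nabla\cdot v\|_\eta^2/a(v,v)$ as $h\to0$. ∎

### 4.2. Lipschitz porosity

A superharmonic function has no strict interior minimum. We now show that such minima are the only source of exponential growth. In this subsection constants depend only on $\Omega$ and the shape regularity.

**Lemma 4.3.** *Let $B_l=B(x_l,r)$, $0\le l\le m$, with $|x_{l+1}-x_l|\le r$. For $v\in H^1_{\rm loc}(\mathbb R^3)^3$,*
$$\|P_{B_0}v-P_{B_m}v\|_{B_0}\lesssim r\sum_{l=0}^m\Big(1+\frac{|x_l-x_0|}r\Big)^2\|\mathbf Ev\|_{B_l}. \tag{4.3}$$
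*If $v\in H^1_0(\Omega)^3$ and $x_m\in\partial\Omega$, then (4.3) also holds with $P_{B_m}v$ replaced by zero.*

*Proof.* The set $B_l\cap B_{l+1}$ contains a ball of radius $r/2$. By Lemma 2.1, the norm of $P_{B_l}v-P_{B_{l+1}}v$ on that ball is $\lesssim r(\|\mathbf Ev\|_{B_l}+\|\mathbf Ev\|_{B_{l+1}})$. This difference is a quadratic polynomial, so passing to $B_0$ costs at most a multiple of $(1+|x_l-x_0|/r)^2$. Sum over $l$.

If $x_m\in\partial\Omega$, then $v$ vanishes on half of $B_m$ by convexity. Lemma 2.1 then gives $\|P_{B_m}v\|_{B_m}\lesssim r\|\mathbf Ev\|_{B_m}$. ∎

For $x\in\overline\Omega$ and $b>0$, let $W_b(x)$ be the component containing $x$ of $\{y\in\overline\Omega:\phi(y)<\phi(x)+b\}$. Define $b_J$ as the supremum of those $b$ for which there are $J$ points whose sets $W_b(x_i)$ are pairwise disjoint and miss $\partial\Omega$. If there is no such $b$, put $b_J=0$.

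**Theorem 4.4.** *Let $\phi$ be Lipschitz and let the mesh resolve $\eta$. For every $j\ge1$, with $J=\lceil j/4\rceil$,*
$$\Lambda^{-7}e^{\lambda b_J}\lesssim1+\mu_j\lesssim\Lambda^{10}e^{\lambda b_J}.$$

*Proof.* Put $r=1/\Lambda$.

*Upper bound.* Fix $b>b_J$ and start with $Y=\partial\Omega$. The points $x$ for which $W_b(x)$ misses $Y$ form a closed set. As long as this set is nonempty, add to $Y$ one of its points at which $\phi$ is least.

The added points $y_1,y_2,\dots$ have nondecreasing values of $\phi$. If $W_b(y_i)$ met $W_b(y_l)$ with $i<l$, then $y_i\in W_b(y_l)$, contrary to the choice of $y_l$. These sets are therefore disjoint, and the process stops after at most $J-1$ steps.

Impose the conditions $\nabla\cdot P_{B(y_i,r)}v=0$. They amount to at most $4(J-1)\le j-1$ linear constraints on $v$.

Each $x\in\overline\Omega$ is joined to $Y$ by a path on which $\phi<\phi(x)+b$. A maximal $r/3$-separated subset of this path, together with its endpoints, contains a chain as in Lemma 4.3 from $x$ to $Y$. The chain has $O(\Lambda^3)$ balls with bounded overlap, and $\eta\gtrsim\eta(x)e^{-\lambda b}$ on their parts in $\Omega$. Lemmas 2.1 and 4.3, an inverse estimate on $\mathbb K$ and the Cauchy–Schwarz inequality give
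$$\eta(x)\|\nabla\cdot v\|^2_{B(x,r)}\lesssim\Lambda^4\Lambda^3e^{\lambda b}a(v,v).$$
Cover $\Omega$ by $O(\Lambda^3)$ such balls, apply the min–max principle, and let $b\downarrow b_J$.

*Lower bound.* Let $R$ be a large constant, fixed below. We may assume $\lambda b_J>R+9$, since otherwise the bound is trivial. Take $b$ close to $b_J$, with $\lambda b>R+9$, and points $x_1,\dots,x_J$ as in the definition of $b_J$. Put $t_i=\phi(x_i)+b$. On $W_b(x_i)$ let
$$\chi_i=\min\big(1,(\lambda(t_i-\phi)-2)_+\big),$$
and let $\chi_i=0$ elsewhere. Then $|\nabla\chi_i|\le\Lambda$. Every cell on which $\chi_i\not\equiv0$ lies in $W_b(x_i)$. On every cell where $\chi_i$ is nonconstant, $\eta\lesssim\eta(x_i)e^{-\lambda b}$.

Given affine functions $\delta_i(x)=\alpha_i+\beta_i\cdot(x-x_i)$, set
$$v=\sum_iI_h\big(\chi_i\,\kappa_{\alpha_i,\beta_i}(\cdot-x_i)\big)\in X_h .$$
Since $P^2$ interpolation reproduces $\mathbb K$, only the cells where some $\chi_i$ is nonconstant contribute to the energy. Thus
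$$a(v,v)\lesssim\Lambda^2e^{-\lambda b}\sum_i\eta(x_i)(\alpha_i^2+|\beta_i|^2).$$

On $B_i=B(x_i,(R+1)r)$ we have $\nabla\cdot v=\delta_i$. Let $\psi_i=(1-|x-x_i|/(Rr))_+$. Then $|I_h(\psi_i\delta_i)-\psi_i\delta_i|\lesssim R^{-1}\max_{B_i}|\delta_i|$. For $R$ large enough it follows that $(I_h(\psi_i\delta_i),\delta_i)\gtrsim\|\delta_i\|^2_{B_i}$. Taking $q=\sum_i\eta(x_i)I_h(\psi_i\delta_i)$ in (3.1) gives
$$g(v)\gtrsim\sum_i\eta(x_i)\|\delta_i\|_{B_i}^2\gtrsim\Lambda^{-5}\sum_i\eta(x_i)(\alpha_i^2+|\beta_i|^2).$$
These fields form a space of dimension $4J\ge j$. Let $b\uparrow b_J$. ∎

### 4.3. Generic smooth porosity

We can replace the powers of $\Lambda$ by exact asymptotics under the following generic condition.

**Assumption M.** *The porosity is smooth near $\overline\Omega$. Its critical points in $\overline\Omega$ lie in $\Omega$ and are nondegenerate. The critical points of its restrictions to the open facets are nondegenerate. The values of $\phi$ at all these points are distinct.*

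In this subsection $\phi$ is fixed, $\lambda\to\infty$, the mesh resolves $\eta$, and $r=\lambda^{-1/2}$. Constants and $o(1)$ terms may depend on $\phi$, $\Omega$ and the shape regularity. They are uniform in the mesh and in the fields being estimated.

#### 4.3.1. Construction

We call the local minima $z_1,\dots,z_n$ of $\phi$ in $\Omega$ *wells*. For a well $z$, consider the paths in $\overline\Omega$ from $z$ to $\partial\Omega$ or to a point where $\phi<\phi(z)$. Let $t$ be the infimum of $\max\phi$ over these paths. The *depth* of $z$ is $b(z)=t-\phi(z)>0$. Its *basin* $W$ is the component of $\{\phi<t\}$ containing $z$. Then $W\subset\Omega$, and $z$ is the only minimum point of $\phi$ on $\overline W$.

**Lemma 4.5.** *There is exactly one point $s\in\partial W$, the pass of $z$, of one of the following two kinds.*

* *Interior pass: $s\in\Omega$ is a critical point whose Hessian has exactly one negative eigenvalue, and just one of the two local components of $\{\phi<t\}$ at $s$ lies in $W$.*
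* *Wall pass: $s$ lies in an open facet, $\nabla\phi(s)$ points along the outward normal, and $s$ is a nondegenerate local minimum of $\phi$ on the facet.*

*All other points of $\partial W$ lie in $\Omega$ and are not critical. Different wells have different passes.*

*Proof.* Suppose that $\partial W$ meets $\partial\Omega$ at $s$. Since $\nabla\phi(s)\ne0$, the set $\{\phi<t\}\subset\mathbb R^3$ is connected near $s$, so there it lies in $W\subset\Omega$. Hence the tangent cone of $\Omega$ at $s$ contains a half-space, and $\phi\ge t$ on $\partial\Omega$ near $s$. Thus $s$ is a wall pass, and it belongs to only one basin.

Now suppose $\overline W\subset\Omega$. Near a point of $\partial W$, the set $\{\phi<t\}$ is connected and dense in $\{\phi\le t\}$, unless the point is critical with exactly one negative eigenvalue. This follows from the implicit function theorem and the Morse lemma. If there were no interior pass, $\overline W$ would therefore be open in $\{\phi\le t\}$. A small neighbourhood of $\overline W$ would contain no point lower than $z$ and would have $\phi>t$ on its boundary. This contradicts the definition of $t$.

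If two wells shared an interior pass, the same argument applied to the union of their basins would give a contradiction for the lower well. The remaining assertions hold because the critical values are distinct. ∎

We next attach to each pass a cutoff $\chi$ and a model energy $\mathcal E^0$ on $\mathbb K$.

*Interior pass.* Let $H=\nabla^2\phi(s)$, and let $e$ be the unit eigenvector for its negative eigenvalue that points into $W$. Put $\chi^0(y)=\Theta(e\cdot y/|y|)$. Here $\Theta$ is smooth, $\Theta(-\tau)=1-\Theta(\tau)$, and $\Theta$ rises from 0 to 1 in so short an interval that $y^THy\ge c|y|^2$ on $\operatorname{supp}\nabla\chi^0$. Define
$$\mathcal E^0(\kappa)=\inf\Big\{\int_{\mathbb R^3}e^{-y^THy/2}|\mathbf EV|^2dy:\ V\in H^1_{\rm loc},\ V=\chi^0\kappa\text{ outside a bounded set}\Big\}. \tag{4.4}$$

Outside a small ball about $s$, the sets $\overline W$ and $\{\phi\le t\}\setminus\overline W$ are compact and disjoint. Take a smooth function equal to 1 near the first and to 0 near the second, and glue it to $\chi^0(x-s)$. This gives a cutoff $\chi$ that equals $\chi^0(x-s)$ near $s$, equals 1 on $W$, and satisfies
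$$\phi\ge t+c|x-s|^2\quad\text{on }\operatorname{supp}\nabla\chi .$$

*Wall pass.* Use coordinates $(x',x_3)$ centred at $s$, with $e_3$ now the inward normal. Let $\gamma=|\nabla\phi(s)|$, and let $H$ be the $2\times2$ tangential Hessian. Let $Mw$ be the trace-free symmetric part of $w\otimes e_3$, so that $|Mw|^2=\frac12|w'|^2+\frac23w_3^2$. Define
$$\mathcal E^0(\kappa)=\gamma\int_{\mathbb R^2}e^{-y'^THy'/2}\,|M\kappa(y',0)|^2\,dy'. \tag{4.5}$$

Put $\chi=\chi^1f(\lambda\gamma x_3)$. Here $f$ is smooth, $f(0)=0$, and $f(\tau)=1$ for large $\tau$. The fixed smooth function $\chi^1$ equals 1 near $\overline W$, and $\phi>t$ on $\operatorname{supp}\nabla\chi^1$. In the layer of $\operatorname{supp}\chi^1$ where $f'\ne0$ we have $x_3\lesssim r^2$ and
$$\phi\ge t+c|x'|^2-Cr^2 .$$

In both cases we take $\chi$ supported in a small neighbourhood of $\overline W$, so that $\chi\kappa\in H^1_0(\Omega)^3$ for $\kappa\in\mathbb K$. We index all these objects by the wells. For large $\lambda$, each $\chi_i$ is constant near every well and near every pass other than $s_i$. Moreover $\chi_i(z_l)=1$ if $z_l\in W_i$, and $\chi_i(z_l)=0$ otherwise. Fix disjoint small balls $O_i$ about the passes, in which $\chi_i$ has its model form and the other cutoffs are constant.

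**Lemma 4.6.** *The form $\mathcal E^0$ is positive definite on $\mathbb K$, and*
$$\min\{\mathcal E^0(\kappa):\nabla\cdot\kappa=\alpha+\beta\cdot y\}=c_0\alpha^2+\beta^TB\beta \tag{4.6}$$
*with $c_0>0$ and $B$ positive definite. At a wall pass, with $\Sigma=H^{-1}$, the right side is*
$$\frac{2\pi\gamma}{\sqrt{\det H}}\Big(\frac{\operatorname{tr}\Sigma}{18}\,\alpha^2+\frac{(\operatorname{tr}\Sigma)^2}{36}\,|\beta'|^2+\frac{\operatorname{tr}(\Sigma^2)}{27}\,\beta_3^2\Big). \tag{4.7}$$

*Proof.* At an interior pass, (4.4) is finite because the weight decays on $\operatorname{supp}\nabla\chi^0$. It is the squared distance of $\mathbf E(\chi^0\kappa)$ from a fixed subspace, hence a quadratic form.

Apply Lemma 4.3 to the unit balls centred at $le$, once for $l\ge0$ and once for $l\le0$. The weight on these balls is $\gtrsim e^{cl^2}$. For large $|l|$, an admissible $V$ equals $\kappa$ on the balls with $l>0$ and 0 on those with $l<0$. Hence $\|\kappa\|^2_{B(0,1)}\lesssim\mathcal E^0(\kappa)$.

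If $V$ is admissible for $\kappa$, then $V(-y)-\kappa(-y)$ is admissible for $-\kappa(-y)$ and has the same energy. The minimum in (4.6) is therefore even in $\beta$, so there is no cross term.

At a wall pass, identify the plane $y_3=0$ with $\mathbb C$. On it, (2.1) has tangential part $\frac13\alpha y'+\frac16\overline{\beta'}y'^2$ and normal part $-\frac16\beta_3|y'|^2$. Rigid motions add a constant and a rotation to the first, and an affine function to the second. By parity and orthogonality, minimizing over them only subtracts the Gaussian means. For a centred Gaussian with covariance $\Sigma$,
$$\mathbb E|y'|^2=\operatorname{tr}\Sigma,\qquad\operatorname{Var}(y'^2)=2(\operatorname{tr}\Sigma)^2,\qquad\operatorname{Var}|y'|^2=2\operatorname{tr}(\Sigma^2).$$
This gives (4.7). A rigid motion that vanishes on a plane is zero, so $\mathcal E^0$ is definite. ∎

Let $\omega=0$ for an interior pass and $\omega=\frac12$ for a wall pass. For $\kappa\in\mathbb K$ put
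$$\tilde\kappa(y)=r^{-1}\kappa(s_i+ry),\qquad\mathcal E_i(\kappa)=\eta(s_i)\,r^{3-2\omega_i}\,\mathcal E_i^0(\tilde\kappa).$$
For any fixed norm on $\mathbb K$,
$$|\nabla^l\kappa(x)|\lesssim r^{1-l}(1+|x-s_i|/r)^2\|\tilde\kappa\|. \tag{4.8}$$
Together with the lower bounds for $\phi$ on $\operatorname{supp}\nabla\chi_i$, this gives
$$a(\chi_i\kappa,\chi_i\kappa)\le\big\||\nabla\chi_i|\,\kappa\big\|_\eta^2\lesssim\mathcal E_i(\kappa). \tag{4.9}$$
The part of the middle integral outside $O_i$ is $o(\mathcal E_i(\kappa))$.

Finally, let $H_z=\nabla^2\phi(z)$. For affine $\delta$ put
$$\mathcal N_i(\delta)=\eta(z_i)\,\frac{(2\pi)^{3/2}r^3}{\sqrt{\det H_{z_i}}}\,\big(\delta(z_i)^2+r^2\,\nabla\delta^TH_{z_i}^{-1}\nabla\delta\big).$$
Let $\psi_i$ be fixed smooth cutoffs, equal to 1 near $z_i$ and supported in disjoint small balls where all the $\chi_l$ are constant. Since $z_i$ is the only minimum point of $\phi$ on $\operatorname{supp}\chi_i$, Laplace's method gives
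$$\|\psi_i\delta\|_\eta^2=(1+o(1))\,\mathcal N_i(\delta),\qquad\|(\chi_i-\psi_i)\delta\|_\eta^2=o(\mathcal N_i(\delta)). \tag{4.10}$$

#### 4.3.2. Analysis

We first show that the energy is uniformly coercive once the conformal motions of the wells are removed.

**Lemma 4.7.** *If $u\in H^1_0(\Omega)^3$ and $P_{B(z_i,r)}u=0$ for every well, then for large $\lambda$*
$$\|\nabla u\|_\eta^2+\lambda^2\big\||\nabla\phi|\,u\big\|_\eta^2+\lambda\|u\|_\eta^2\lesssim a(u,u).$$

*Proof.* By (4.2), the left side is at most $C(a(u,u)+\lambda\|u\|_\eta^2)$. Choose $R$ so that $\lambda^2|\nabla\phi|^2\ge2C\lambda$ outside the balls $B(z,Rr)$ about the critical points. The last term can then be absorbed outside these balls. On $B(z,Rr)$ the viscosity is comparable to $\eta(z)$, and Lemma 2.1 gives
$$\|u-P_{B(z,r)}u\|_{B(z,Rr)}\lesssim r\|\mathbf Eu\|_{B(z,Rr)} .$$
It therefore suffices to prove, for every critical point $z$,
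$$\eta(z)\|P_{B(z,r)}u\|^2_{B(z,r)}\lesssim r^2a(u,u). \tag{4.11}$$

This is trivial at a well. At any other critical point, leave $z$ along an eigenvector with negative eigenvalue. Continue within $\{\phi<\phi(z)\}$ to a lowest point of that component, which is a well or a boundary point. This gives a fixed unit-speed polygon $\xi$ with $\phi(\xi(\tau))\le\phi(z)-c\tau^2$. Since $|\nabla\phi(x)|\lesssim|x-z|$,
$$\eta\ge\eta(z)\exp\big(c(\tau/r)^2-C(1+\tau/r)\big)\quad\text{on }\Omega\cap B(\xi(\tau),r).$$
Apply Lemma 4.3 to points of $\xi$ whose parameters are equally spaced, with spacing between $r/2$ and $r$. The projection at the last point vanishes or may be replaced by zero. As $\sum_l(1+l)^2e^{-c'l^2}<\infty$, we obtain (4.11). ∎

The next lemma is the main step. It shows that moving the wells costs at least the model energies of their passes.

**Lemma 4.8.** *For large $\lambda$ there is a linear map $v\mapsto(\kappa_1,\dots,\kappa_n)$ from $H^1_0(\Omega)^3$ to $\mathbb K^n$ such that*
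$$\sum_i\mathcal E_i(\kappa_i)\le(1+o(1))\,a(v,v),\qquad\Big\|\nabla\cdot v-\sum_i\chi_i\nabla\cdot\kappa_i\Big\|_\eta^2\lesssim a(v,v).$$

*Proof.* When the wells are ordered by their values of $\phi$, the matrix $(\chi_i(z_l))$ is triangular with unit diagonal. Hence there are unique $\kappa_i$ for which $u=v-\sum_i\chi_i\kappa_i$ satisfies the hypothesis of Lemma 4.7. Put
$$A^2=a(v,v)+\sum_i\mathcal E_i(\kappa_i).$$
By (4.9), $a(u,u)\lesssim A^2$. We claim that
$$\mathcal E_i(\kappa_i)^{1/2}\le\Big(\int_{O_i\cap\Omega}\eta|\mathbf Ev|^2\Big)^{1/2}+o(1)A. \tag{4.12}$$
We drop the index $i$, and note that $\mathbf Ev=\mathbf E(u+\chi\kappa)$ in $O$.

*Interior pass.* Let $\psi$ equal 1 on $B(s,r^{5/6})$ and vanish outside $B(s,2r^{5/6})$, with $|\nabla\psi|\lesssim r^{-5/6}$. On its support $\eta=(1+o(1))\eta^0$, where
$$\eta^0=\eta(s)\,e^{-\lambda(x-s)^TH(x-s)/2}.$$
Write $\chi^0$ for $\chi^0(x-s)$. After rescaling, $V=\psi u+\chi^0\kappa$ is admissible in (4.4). Hence $\mathcal E(\kappa)\le\int_{\mathbb R^3}\eta^0|\mathbf EV|^2$. Moreover,
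$$|\mathbf EV|\le\psi|\mathbf Ev|+(1-\psi)|\mathbf E(\chi^0\kappa)|+|\nabla\psi||u| .$$
The second term is a Gaussian tail, with weighted norm $o(\mathcal E(\kappa)^{1/2})$. By Lemma 4.7, the third has norm $\lesssim r^{-5/6}\,rA$. This proves (4.12).

*Wall pass.* Let $\psi$ be the product of a cutoff in $x'$ at radius $r^{5/6}$ and a cutoff in $x_3$ at height $r^{3/2}$. Put $w(x')=e^{-\lambda x'^THx'/2}$. By Taylor's theorem,
$$\eta=(1+o(1))\,\eta(s)\,w\,e^{\lambda\gamma x_3}\quad\text{on }\operatorname{supp}\psi .$$
We test $\mathbf Ev$ with the symmetric trace-free field
$$T=\eta(s)\,\lambda\gamma\,\psi\,w\,M\kappa(x',0).$$
Since $\mathcal E(\kappa)=\eta(s)\lambda\gamma\int w|M\kappa(x',0)|^2dx'$, integration in $x_3$ gives
$$\|T\|^2_{1/\eta}\le(1+o(1))\,\mathcal E(\kappa).$$

In $O$ we have $\mathbf E(\chi\kappa)=\partial_3\chi\,M\kappa$. Here $\partial_3\chi$ has integral 1 in $x_3$ and is supported where $x_3\lesssim r^2$. Thus (4.8) gives
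$$(T,\mathbf E(\chi\kappa))=(1+o(1))\,\mathcal E(\kappa).$$

Tangential derivatives of $T$ cost a factor $r^{-1}$. Its normal derivative is supported where $e^{-\lambda\gamma x_3}\le e^{-\gamma r^{-1/2}}$. Hence $\|\nabla\cdot T\|_{1/\eta}\lesssim r^{-1}\mathcal E(\kappa)^{1/2}$. On $O$ the gradient of $\phi$ is bounded away from zero, so Lemma 4.7 bounds the weighted norm of $u$ there by $Cr^2A$. It follows that
$$|(T,\mathbf Eu)|=|(\nabla\cdot T,u)|\lesssim r\,\mathcal E(\kappa)^{1/2}A .$$
The Cauchy–Schwarz inequality applied to $(T,\mathbf Ev)$ now proves (4.12).

Squaring and summing (4.12) gives $\sum_i\mathcal E_i(\kappa_i)\le a(v,v)+o(1)A^2$. This proves the first assertion, and shows that $A^2\lesssim a(v,v)$. The second follows from Lemma 4.7 and (4.9), because
$$\nabla\cdot v-\sum_i\chi_i\nabla\cdot\kappa_i=\nabla\cdot u+\sum_i\nabla\chi_i\cdot\kappa_i .\qquad∎$$

The model energies are also attained asymptotically by finite element fields.

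**Lemma 4.9.** *Let $\varepsilon>0$. Put $\varrho=\lambda h$ if there is a wall pass, and $\varrho=0$ otherwise. For large $\lambda$ there is a linear map $(\kappa_i)\mapsto v_h\in X_h$ such that*
$$a(v_h,v_h)\le(1+\varepsilon+C_\varepsilon\varrho+o(1))\sum_i\mathcal E_i(\kappa_i),\qquad g(v_h)\ge(1-o(1))\sum_i\mathcal N_i(\nabla\cdot\kappa_i).$$

*Proof.* At an interior pass, choose smooth admissible fields $V_\kappa$ in (4.4), linear in $\kappa$, with energy at most $(1+\varepsilon)\mathcal E^0(\kappa)$. This is possible by density, after choosing good approximations for a basis of $\mathbb K$. Let $v_i=rV_{\tilde\kappa_i}((x-s_i)/r)$ in $O_i$, and $v_i=\chi_i\kappa_i$ elsewhere.

At a wall pass, let $v_i=\chi_i\kappa_i$, with $f$ chosen so that $\int_0^\infty e^\tau f'(\tau)^2d\tau\le1+\varepsilon$. A suitable truncation of $1-e^{-\tau}$ has this property.

In both cases, dominated convergence in the stretched variables gives
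$$a(v_i,v_i)\le(1+\varepsilon+o(1))\,\mathcal E_i(\kappa_i),$$
and the energy outside $O_i$ is $o(\mathcal E_i(\kappa_i))$.

Put $v_h=\sum_iI_hv_i$. Interpolation is exact on cells where $v_i\in\mathbb K$. On the other cells, (4.8) gives
$$|\nabla(v_i-I_hv_i)|\lesssim h^2\sigma^{-3}r\,(1+|x-s_i|/r)^2\|\tilde\kappa_i\|,$$
where $\sigma=r$ at an interior pass and $\sigma=r^2$ at a wall pass. Integrating as in (4.9), the weighted norm of this error is at most $C_\varepsilon(h/\sigma)^2\mathcal E_i(\kappa_i)^{1/2}$. Since $h\lesssim r^2$, the first inequality follows.

Let $\delta_i=\nabla\cdot\kappa_i$ and $q=\sum_iI_h(\eta\psi_i\delta_i)$. On $\operatorname{supp}q$ we have $\nabla\cdot v_h=\sum_i\chi_i\delta_i$. Near $z_i$ we have $|\nabla\eta|\lesssim\eta\,r^{-2}|x-z_i|$, and therefore
$$\|I_h(\eta\psi_i\delta_i)-\eta\psi_i\delta_i\|_{1/\eta}\lesssim(h/r)\,\mathcal N_i(\delta_i)^{1/2}.$$
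By (4.10), both $(q,\nabla\cdot v_h)$ and $\|q\|^2_{1/\eta}$ equal $(1+o(1))\sum_i\mathcal N_i(\delta_i)$. Now use (3.1). ∎

We can now state the main result. For a well $z$ with pass $s$, put $\ell=z-s$ and take $c_0$ and $B$ from (4.6). Let $\sigma_1,\sigma_2$ be the eigenvalues of $\beta^TH_z^{-1}\beta$ relative to $\beta^TB\beta$ on the plane $\ell\cdot\beta=0$.

**Theorem 4.10.** *Let Assumption M hold, let $\phi$ have $n\ge0$ wells, and let $\lambda\to\infty$ on meshes that resolve $\eta$. Then $\mu_{4n+1}\lesssim1$. Up to ordering and up to factors bounded above and below, $\mu_1,\dots,\mu_{4n}$ are the numbers*
$$\frac{(2\pi)^{3/2}}{\sqrt{\det H_z}}\;\lambda^{-\omega}e^{\lambda b(z)}\times\Big\{\lambda\,\ell^TB^{-1}\ell,\quad\sigma_1,\quad\sigma_2,\quad\frac1{\lambda\,c_0\,\ell^TH_z\ell}\Big\}, \tag{4.13}$$
*four for each well $z$. Here $\omega=0$ for an interior pass and $\omega=\frac12$ for a wall pass. The factors are $1+o(1)$ if $\lambda h\to0$, or if all passes are interior.*

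*Proof.* For affine $\delta$, let $\overline{\mathcal E}_i(\delta)$ be the minimum of $\mathcal E_i(\kappa)$ subject to $\nabla\cdot\kappa=\delta$. Let $\nu_1\ge\dots\ge\nu_{4n}$ be the eigenvalues of $\sum_i\mathcal N_i(\delta_i)$ relative to $\sum_i\overline{\mathcal E}_i(\delta_i)$, and put $\nu_{4n+1}=0$.

We first compute these eigenvalues, one well at a time. Write $\delta(s+ry)=\alpha+\beta\cdot y$. The quotient $\mathcal N/\overline{\mathcal E}$ is the factor in front of the braces in (4.13), multiplied by
$$\frac{\lambda(r\alpha+\ell\cdot\beta)^2+\beta^TH_z^{-1}\beta}{c_0\alpha^2+\beta^TB\beta}.$$
Dividing by $\lambda$ shows that the largest eigenvalue of this quotient is asymptotic to $\lambda\,\ell^TB^{-1}\ell$. The first term of the numerator is a diverging rank-one penalty. The other three eigenvalues therefore converge to those of $\beta^TH_z^{-1}\beta$ relative to the denominator on $\{\ell\cdot\beta=0\}$, namely $\sigma_1$, $\sigma_2$ and 0.

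For fixed $\alpha$, the minimum of the numerator over $\beta$ is $\alpha^2/(1+\lambda\ell^TH_z\ell)$. The normalized eigenvector of the smallest eigenvalue has $\beta\to0$. That eigenvalue is thus asymptotic to $1/(\lambda c_0\ell^TH_z\ell)$. Hence the $\nu_j$, $j\le4n$, are asymptotic to the numbers (4.13), and they tend to infinity.

Let $v\in X_h$, take $\kappa_i$ from Lemma 4.8, and put $\delta_i=\nabla\cdot\kappa_i$. Require the coordinates of $(\delta_i)$ along the first $j-1$ eigenvectors to vanish. Then (3.1), (4.10) and Lemma 4.8 give
$$g(v)^{1/2}\le\big((1+o(1))\nu_j^{1/2}+C\big)\,a(v,v)^{1/2}.$$
By the min–max principle, $\mu_j\le(1+o(1))\nu_j$ for $j\le4n$, and $\mu_{4n+1}\lesssim1$.

Conversely, let $(\delta_i)$ range over the span of the first $j$ eigenvectors. Take the minimizing fields $\kappa_i$, which depend linearly on $\delta_i$. Lemma 4.9 gives
$$\mu_j\ge\frac{(1-o(1))\,\nu_j}{1+\varepsilon+C_\varepsilon\varrho}.$$
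Since $\varrho\lesssim1$, this gives the lower bound up to a constant. If $\varrho\to0$, let $\varepsilon\to0$. ∎

In particular, under Assumption M and on resolving meshes, $\mu_1$ is bounded uniformly in $\lambda$ if and only if $\phi$ has no interior local minimum.

## 5. Three-field block preconditioners

With exact blocks, the variable-coefficient preconditioners of [2] are
$$\mathcal P_t=\begin{bmatrix}K_\eta&0\\ \mathcal G&-\mathcal S_0\end{bmatrix},\qquad
\mathcal P_d=\begin{bmatrix}K_\eta&0\\0&\mathcal S_0\end{bmatrix},$$
where $\mathcal G=\begin{bmatrix}G\\G\end{bmatrix}$ and $\mathcal S_0=\operatorname{diag}(Q_\eta+C_k,\ \frac12Q_\eta+Q_\zeta)$. Put $\mathcal C=\operatorname{diag}(C_k,Q_\zeta)$. The matrix $\mathcal P_t^{-1}\mathcal A$ is block upper triangular. Its eigenvalues are 1 and the eigenvalues $\Phi_1\ge\Phi_2\ge\cdots$ of $\mathcal S_0^{-1}(\mathcal GK_\eta^{-1}\mathcal G^T+\mathcal C)$.

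**Theorem 5.1.** *Suppose that $\eta\le\theta\zeta$ in $\Omega$. For every permeability and every $j\le\dim M_h$ there is a number $\Psi_j$ with*
$$\frac{\mu_j}{\theta+1/2}\le\Psi_j\le3\mu_j,\qquad\Psi_j\le\Phi_j\le\Psi_j+1 .$$
*The $j$th largest and $j$th smallest eigenvalues of $\mathcal P_d^{-1}\mathcal A$ lie within 1 of $\sqrt{\Psi_j}$ and $-\sqrt{\Psi_j}$, respectively.*

*Proof.* Let $\Psi_j$ be the $j$th largest eigenvalue of $\mathcal GK_\eta^{-1}\mathcal G^T$ relative to $\mathcal S_0$. The first of these forms is the Schur complement $GK_\eta^{-1}G^T$ evaluated at $p+p_c$. The inequality
$$\|p+p_c\|_{1/\eta}^2\le3\big(\|p\|^2_{1/\eta}+\tfrac12\|p_c\|^2_{1/\eta}\big)$$
gives $\Psi_j\le3\mu_j$. Restricting to $p=0$ and using $Q_\zeta\le\theta Q_\eta$ gives the lower bound. The bounds for $\Phi_j$ follow from $0\le\mathcal C\le\mathcal S_0$.

The diagonal blocks of $\mathcal P_d^{-1/2}\mathcal A\mathcal P_d^{-1/2}$ have norm at most 1, and its off-diagonal block has singular values $\sqrt{\Psi_j}$. Weyl's inequality completes the proof. ∎

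Theorems 4.4 and 4.10 therefore describe the largest eigenvalues of both preconditioned systems when $\theta$ is bounded. The constitutive laws and parameter values of [2, Section 6.2] satisfy the hypothesis with $\theta=1.3$. The exponential growth occurs even when $\zeta=\eta$, so it is distinct from the degeneracy at large $\zeta/\eta$ discussed in [2].

The outliers come from the way the stress is split between the fields. If $\zeta>\eta/6$, one may instead define $p_c=-(\zeta-\eta/6)\nabla\cdot u$. The velocity form becomes $a(v,v)+\frac16\|\nabla\cdot v\|_\eta^2$, and (3.1) gives $\mu_1\le6$ for every viscosity. The added grad-div coefficient is a fixed multiple of $\eta$, so the large parameter $\zeta/\eta$ does not return to the velocity block.

## 6. An explicit example

Let $\phi=\phi_{\min}+\frac12|x|^2$. Suppose that the origin lies in $\Omega$, at distinct distances from the planes of the facets, and let $D$ be the least of these distances. There is one well, of depth $D^2/2$. Its pass is on the nearest wall, with $\gamma=D$, $\ell=De_3$, and both Hessians equal to the identity. By (4.7),
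$$c_0=\frac{2\pi D}9,\qquad B=2\pi D\operatorname{diag}\big(\tfrac19,\tfrac19,\tfrac2{27}\big).$$
Put $X=\lambda D^2$. As $\lambda\to\infty$ with $\lambda h\to0$, Theorem 4.10 gives
$$(\mu_1,\mu_2,\mu_3,\mu_4)\sim9\sqrt{\frac{2\pi}X}\;e^{X/2}\,\Big(\frac{3X}2,\ 1,\ 1,\ \frac1X\Big),\qquad\mu_5=O(1).$$

If the sign of the quadratic term in $\phi$ is reversed, the viscosity contrast is unchanged, but Theorem 4.2 gives $\mu_1\le6$. The porosity in the three-dimensional test of [2, Section 6.4] decreases away from a vertical axis, so it encloses no stiff inclusion.

## 7. Conclusions

For the discretization considered here, the upper bound for the viscosity-weighted Schur complement depends in three dimensions on the shape of the porosity field. It equals 6 for superharmonic porosity. For generic smooth porosity on resolving meshes, it fails through exactly four conformal modes in each stiff inclusion, whose sizes are given by (4.13). In exact arithmetic, a fixed number of large outliers costs conjugate gradients on the Schur complement only that many extra iterations. An Uzawa iteration with the weighted mass matrix, however, needs a step smaller than $2/\mu_1$. When $\zeta>\eta/6$, a small change in the definition of the compaction pressure removes the outliers.

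We have not treated traction boundaries or inexact block solves, and we have no closed form for $c_0$ and $B$ at an interior pass. We report no computations, so the accuracy of (4.13) at moderate $\lambda$ remains to be tested.
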